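\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{statement}{Statement}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ganti}{\hat{g}^{\text{PES-A}}}
\newcommand{\gseq}{\hat{g}^{\text{seq}}}
\newcommand{\gpes}{\hat{g}^{\text{PES}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of Unbiasedness for\\
Persistent Evolution Strategies by Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Persistent Evolution Strategies (PES) estimates gradients of long unrolled
computations from short pieces of them. Its basic guarantee is that the
estimate has no bias when the loss is quadratic. The existing proof estimates
a separate gradient for every timestep and then recombines these gradients by
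the chain rule. We give a proof that needs neither step. Weighting the noise
by one component of the PES accumulator yields the same mean displacement at
every timestep, so the expected estimate is a central difference of the
original loss. The argument fits in one displayed line, and its only
probabilistic input is also necessary. An exponential weight gives the
companion result for smoothed losses.
\end{abstract}

\section{Introduction}

Recurrent networks, learned optimizers and control policies all apply one
parameter vector many times in succession. Cutting such a computation into
short unrolls makes updates cheap, but it usually loses the influence of early
steps on late losses. Persistent Evolution Strategies (PES), due to
\citet{vicol2021}, recovers this influence by multiplying each loss by the sum
of all perturbations applied so far. Their main theorem (Statement~4.1 there)
says that antithetic PES is unbiased for the true gradient of a quadratic
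loss. They also show that it is unbiased for the gradient of a smoothed loss
in general.

With $P$ parameters and $T$ unrolls, their proof has three stages:
1) differentiate the loss with respect to $T$ separate copies of the
parameters; 2) show that evolution strategies (ES) estimates this
$PT$-dimensional \emph{untied gradient} without bias; and 3) return to $P$
dimensions by the chain rule, written as a Kronecker product.

We show that the untied gradient can be left out. Instead of moving
derivatives out of the expectation, we move the expectation inside the
antithetic difference of the loss. The weighted noise averages there to an
ordinary shift of the shared parameter. The original proof is already short,
so the saving is modest in absolute terms: one intermediate result and the
calculus around it disappear.

\paragraph{Contributions}
\begin{itemize}
\item We prove the theorem of \citet{vicol2021}, under its original
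hypotheses, in one chain of equalities (Equation~\ref{eq:proof}).
\item We show that the moment identity used by the proof is necessary, and
that the proof still works for correlated noise, where the intermediate result
of the original proof is false.
\item For completeness, we treat the sequential estimator and the smoothed
loss, assuming only that the expectations involved exist.
\item Separately, we give a short computation of the variance of PES, which
corrects the formula in the original paper.
\end{itemize}

\section{Background}

\paragraph{Problem Setup.}
A state evolves by $s_t=f(s_{t-1},x_t;\theta)$ with $\theta\in\R^P$, and the
objective is $L(\theta)=\sum_{t=1}^T L_t(s_t;\theta)$. We count each partial
unroll as one step. For $u=(u_1,\dots,u_T)\in(\R^P)^T$, let $L_t(\Theta+u)$ be
the $t$-th loss when step $\tau$ is run with $\theta+u_\tau$, and let
$L(\Theta+u)$ be the total. Each $L_t(\Theta+u)$ is a measurable function of
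$u_1,\dots,u_t$ alone. For $h\in\R^P$, write $\bar h=(h,\dots,h)$. By
definition,
\begin{equation}\label{eq:tied}
L(\Theta+\bar h)=L(\theta+h).
\end{equation}
As in \citet{vicol2021}, $L$ is \emph{quadratic} if $u\mapsto L(\Theta+u)$ is
a polynomial of degree at most two.

\paragraph{The Estimators.}
Let $\eps_1,\dots,\eps_T$ be independent $\mathcal N(0,\sigma^2I)$ vectors,
and let $\xi_t=\eps_1+\dots+\eps_t$ be the \emph{accumulator}. An antithetic
pair of particles measures the odd parts
\[
D_t(u)=\tfrac12\bigl(L_t(\Theta+u)-L_t(\Theta-u)\bigr),
\qquad D=D_1+\dots+D_T .
\]
PES appears in three forms:
\[
\ganti=\frac{\xi_T D(\eps)}{\sigma^2},\qquad
\gseq=\sum_{t=1}^T\frac{\xi_t D_t(\eps)}{\sigma^2},\qquad
\gpes=\sum_{t=1}^T\frac{\xi_t L_t(\Theta+\eps)}{\sigma^2}.
\]
The original theorem concerns the mean of the first, with $\xi_T$ written as
$(\mathbf I\otimes\mathbf 1^\top)\operatorname{vec}(\eps)$. The second is what
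the algorithm computes, one summand per unroll. The third omits antithetic
sampling. Averaging over several particles leaves all means unchanged.

\paragraph{Smoothing.}
The smoothed losses are $\tilde L_t(\theta+h)=\E[L_t(\Theta+\bar h+\eps)]$ and
$\tilde L=\sum_t\tilde L_t$.

\paragraph{Hysteresis.}
We hold $\theta$ fixed over the $T$ steps, as the original theorem does.
Neither proof covers the effect of updating $\theta$ partway through a
sequence.

\section{Related Work}

Table~\ref{tab:compare} compares our proof with the original one, which is the
shortest earlier proof of the theorem that we know.

\begin{table}[ht]
\centering
\caption{\textbf{What each proof of unbiasedness for quadratic losses uses.}}
\label{tab:compare}
\begin{tabular}{@{}lcc@{}}
\toprule
\textbf{Ingredient} & \citet{vicol2021} & Equation~\ref{eq:proof}\\
\midrule
Derivatives in the untied parameters & yes & no\\
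Unbiasedness of the $PT$-dimensional estimate & yes & no\\
Chain rule back to the shared parameter & yes & no\\
Linearity of the odd part of a quadratic & yes & yes\\
Conditions on $P\times P$ moment matrices & $T^2$ & $T$, all necessary\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Online Evolution Strategies.}
The original argument is in Appendices~E and~F of \citet{vicol2021}, and
\citet{huang2026} restate it through the same untied gradient. Appendix~I of
the original paper derives the smoothed result a second time, from a general
theorem of \citet{schulman2015}. \citet{vicol2023} and \citet{li2023} analyze
variants that reuse one perturbation over many unrolls. The observation that
linearity of the odd part can replace the quadratic hypothesis is
Assumption~2 of \citet{li2023}.

\paragraph{Random-Direction Estimators.}
Combining a central difference or a directional derivative with a
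second-moment identity is standard
\citep{spall1992,nesterov2017,mahes2019,baydin2022}. So is the condition
$\E[VU^\top]=I$ for a perturbation $U$ and a multiplier $V$; see, for example,
\citet{pachal2022}. Equation~\ref{eq:condition} below is its counterpart for a
shared parameter. Moving a weighted expectation inside a linear function is
the linear case of Gaussian integration by parts \citep{stein1981}. Our
contribution is to use these familiar facts in a way that bypasses the untied
gradient.

\paragraph{Likelihood Ratios.}
For smoothed losses we use the Gaussian shift formula \citep{cameron1944} and
the likelihood-ratio method \citep{glynn1990,williams1992}, in which
$\xi_t/\sigma^2$ is an eligibility trace \citep{baxter2001}. That later noise
can be dropped from earlier losses is also known from this literature, and is
used by \citet{vicol2021}. We claim no new idea for these two parts.

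\section{Unbiasedness by Reweighting}

We begin with the proof for quadratic losses. We then record what it
establishes, and turn to smoothed losses and to the variance.

\paragraph{Derivation.}
Fix $h\in\R^P$ and define the scalar weight $w=h^\top\xi_T/\sigma^2$. The only
summand of $\xi_T$ that is correlated with $\eps_\tau$ is $\eps_\tau$ itself,
so $\E[w\eps_\tau]=h$ for every $\tau$. In other words, $\E[w\eps]=\bar h$.
If $L$ is quadratic, its odd part $D$ is linear, and therefore
\begin{equation}\label{eq:proof}
\boxed{\;h^\top\E[\ganti]=\E[wD(\eps)]=D(\E[w\eps])=D(\bar h)
=h^\top\nabla_\theta L(\theta).\;}
\end{equation}
The last equality holds because, by Equation~\ref{eq:tied}, $D(\bar h)$ is the
central difference $\frac12(L(\theta+h)-L(\theta-h))$, which is exact for a
quadratic. Since $h$ is arbitrary, the proof is complete.

\paragraph{Quadratic Losses.}
We have just proved part (a) below, which is the theorem of \citet{vicol2021}.

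\begin{statement}[No bias for quadratic losses]\label{st:quad}
Let $L=\sum_{t=1}^TL_t$ be quadratic. Then:
\begin{enumerate}
\item[(a)] $\E[\ganti]=\nabla_\theta L(\theta)$;
\item[(b)] $\E[\gseq]=\nabla_\theta L(\theta)$ whenever $\gseq$ is integrable.
\end{enumerate}
\end{statement}

If every $L_t$ is quadratic, part (b) needs no further argument:
Equation~\ref{eq:proof}, applied to $L_t$ and the first $t$ steps, shows that
the $t$-th summand of $\gseq$ has mean $\nabla_\theta L_t(\theta)$. If only
the total is quadratic, a change of signs reduces (b) to (a); see
Appendix~\ref{app:seq}.

\paragraph{Necessity of the Moment Identity.}
Let $\eps$ be any square-integrable noise, and replace $\xi_T$ by any
square-integrable random vector $\zeta\in\R^P$. Then $\zeta D(\eps)/\sigma^2$
is unbiased for every quadratic loss if and only if
\begin{equation}\label{eq:condition}
\E[\zeta\eps_\tau^\top]=\sigma^2I\qquad\text{for }\tau=1,\dots,T.
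\end{equation}
Sufficiency is Equation~\ref{eq:proof} with $w=h^\top\zeta/\sigma^2$. For
necessity, take $L(\Theta+u)=a^\top(\theta+u_\tau)$ with $a\in\R^P$ arbitrary.
The gradient is $a$, and the estimator has mean
$\E[\zeta\eps_\tau^\top]a/\sigma^2$.

\paragraph{Smoothed Losses.}
Return to independent Gaussian noise, and put $w_t=h^\top\xi_t/\sigma^2$. A
linear weight was enough for linear $D$. For an arbitrary loss we use the
weight $e^{w_t}$, which, once normalized, translates the whole law of
$\eps_1,\dots,\eps_t$ by $h$:
\begin{equation}\label{eq:shift}
\tilde L_t(\theta+h)
=e^{-t\|h\|^2/(2\sigma^2)}\,\E\bigl[e^{w_t}L_t(\Theta+\eps)\bigr].
\end{equation}
The first-order term in $h$ gives the next statement, which is proved in
Appendix~\ref{app:smooth}. The losses need not be continuous.

\begin{statement}[No bias for smoothed losses]\label{st:smooth}
Suppose that $\E|L_t(\Theta+\bar h+\eps)|<\infty$ for every $t$ and all $h$
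near $0$. Then $\tilde L$ is differentiable at $\theta$, and
$\E[\gpes]=\E[\gseq]=\nabla_\theta\tilde L(\theta)$.
\end{statement}

\subsection{Exact Variance}

Nothing above depends on this subsection. Unlike the mean, the variance does
involve the untied gradients $m_{\tau t}$, defined as the gradient of
$L_t(\Theta+u)$ in $u_\tau$ at $u=0$. \citet[Theorem~5]{li2023} compute the
variance for one randomly chosen unroll, and \citet{cooijmans2019} sum
covariances across time for a different estimator, UORO. A calculation of the
same kind, in Appendix~\ref{app:var}, gives the following.

\begin{statement}[Total variance]\label{st:var}
If every $L_t$ is quadratic, then, writing $r=\min(s,t)$,
\[
\tr\Var(\gseq)=\sum_{s,t=1}^T\left[
Pr\sum_{\tau\le r}m_{\tau s}^\top m_{\tau t}
+\Bigl(\sum_{\tau\le r}m_{\tau s}\Bigr)^{\!\top}
\Bigl(\sum_{\tau\le r}m_{\tau t}\Bigr)\right].
\]
\end{statement}

This differs from the formula in Appendix~G of \citet{vicol2021}. As a check,
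take $P=\sigma=1$, $T=2$ and $L_t(\Theta+u)=\theta+u_t$. Then
$\gseq=\eps_1^2+\eps_1\eps_2+\eps_2^2$ is a sum of uncorrelated terms, with
variance $2+1+2=5$. Statement~\ref{st:var} gives $5$, whereas the boxed
formula in that appendix gives $7$.

\section{Examples}

The first example shows that unbiasedness of the untied estimate is not used
implicitly in Equation~\ref{eq:proof}. The second shows that the integrability
condition in Statement~\ref{st:quad}(b) cannot be dropped.

\subsection{Correlated Perturbations}

Let $0\le\rho\le1$, and suppose that
$\E[\eps_s\eps_\tau^\top]=\sigma^2\rho^{|s-\tau|}I$. For quadratic $L$, write
$D(u)=\sum_s b_s^\top u_s$, so that $(b_1,\dots,b_T)$ is the untied gradient.
The untied ES estimate $\eps_\tau D(\eps)/\sigma^2$ has mean
$\sum_s\rho^{|s-\tau|}b_s$, which for $\rho>0$ generally differs from
$b_\tau$. Now set
\[
\zeta=\frac{(1-\rho)\,\xi_T+\rho\,(\eps_1+\eps_T)}{1+\rho}.
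\]
The geometric sum
$(1-\rho)\sum_{s=1}^T\rho^{|s-\tau|}=1+\rho-\rho^{\tau}-\rho^{T-\tau+1}$
gives Equation~\ref{eq:condition}. Hence Equation~\ref{eq:proof} applies
unchanged, and $\zeta D(\eps)/\sigma^2$ is unbiased. The case $\rho=0$ is PES,
and the case $\rho=1$ is the noise-reuse estimator of \citet{vicol2023} and
\citet{li2023}, summed over the sequence.

\subsection{Cancelling Losses}

Take $P=\sigma=1$, $T=2$ and $\theta=0$. Let $L_1(\Theta+u)=\phi(u_1)$ and
$L_2(\Theta+u)=-\phi(u_1)$ for an odd function $\phi$, as can happen in a
telescoping sum. The total loss is zero, hence quadratic, and
$\gseq=-\eps_2\,\phi(\eps_1)$. For $\phi(x)=x^3$ this has mean zero, although
neither $L_t$ is quadratic. For $\phi(x)=xe^{x^2}$ it has no mean.

\section{Conclusion}

We proved that PES is unbiased for quadratic losses without differentiating in
the untied parameters. The accumulator has the same covariance with each
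perturbation it contains, so weighting by it displaces all timesteps together,
as a change in the shared parameter would. This covariance identity is both
sufficient and necessary for the result.

\begin{thebibliography}{99}\small

\bibitem[Baxter and Bartlett(2001)]{baxter2001}
J.~Baxter and P.~L. Bartlett. Infinite-horizon policy-gradient estimation.
\emph{Journal of Artificial Intelligence Research}, 15:319--350, 2001.

\bibitem[Baydin et~al.(2022)]{baydin2022}
A.~G. Baydin, B.~A. Pearlmutter, D.~Syme, F.~Wood, and P.~Torr. Gradients
without backpropagation. arXiv:2202.08587, 2022.

\bibitem[Cameron and Martin(1944)]{cameron1944}
R.~H. Cameron and W.~T. Martin. Transformations of Wiener integrals under
translations. \emph{Annals of Mathematics}, 45:386--396, 1944.

\bibitem[Cooijmans and Martens(2019)]{cooijmans2019}
T.~Cooijmans and J.~Martens. On the variance of unbiased online recurrent
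optimization. arXiv:1902.02405, 2019.

\bibitem[Glynn(1990)]{glynn1990}
P.~W. Glynn. Likelihood ratio gradient estimation for stochastic systems.
\emph{Communications of the ACM}, 33(10):75--84, 1990.

\bibitem[Huang et~al.(2026)]{huang2026}
X.~Huang, B.~Th\'erien, J.~Harrison, and E.~Belilovsky. Efficient long-horizon
learning for learned optimization. arXiv:2607.06772, 2026.

\bibitem[Isserlis(1918)]{isserlis1918}
L.~Isserlis. On a formula for the product-moment coefficient of any order of a
normal frequency distribution in any number of variables. \emph{Biometrika},
12:134--139, 1918.

\bibitem[Li et~al.(2023)]{li2023}
O.~Li, J.~Harrison, J.~Sohl-Dickstein, V.~Smith, and L.~Metz. Variance-reduced
gradient estimation via noise-reuse in online evolution strategies. In
\emph{NeurIPS}, 2023. arXiv:2304.12180.

\bibitem[Maheswaranathan et~al.(2019)]{mahes2019}
N.~Maheswaranathan, L.~Metz, G.~Tucker, D.~Choi, and J.~Sohl-Dickstein. Guided
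evolutionary strategies: Augmenting random search with surrogate gradients. In
\emph{ICML}, 2019. arXiv:1806.10230.

\bibitem[Nesterov and Spokoiny(2017)]{nesterov2017}
Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex
functions. \emph{Foundations of Computational Mathematics}, 17:527--566, 2017.

\bibitem[Pachal et~al.(2022)]{pachal2022}
S.~Pachal, S.~Bhatnagar, and L.~A. Prashanth. Generalized simultaneous
perturbation-based gradient search with reduced estimator bias.
arXiv:2212.10477, 2022.

\bibitem[Schulman et~al.(2015)]{schulman2015}
J.~Schulman, N.~Heess, T.~Weber, and P.~Abbeel. Gradient estimation using
stochastic computation graphs. In \emph{NeurIPS}, 2015.

\bibitem[Spall(1992)]{spall1992}
J.~C. Spall. Multivariate stochastic approximation using a simultaneous
perturbation gradient approximation. \emph{IEEE Transactions on Automatic
Control}, 37(3):332--341, 1992.

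\bibitem[Stein(1981)]{stein1981}
C.~M. Stein. Estimation of the mean of a multivariate normal distribution.
\emph{Annals of Statistics}, 9(6):1135--1151, 1981.

\bibitem[Vicol(2023)]{vicol2023}
P.~Vicol. Low-variance gradient estimation in unrolled computation graphs with
ES-Single. In \emph{ICML}, 2023. Also arXiv:2304.11153, with Z.~Kolter and
K.~Swersky.

\bibitem[Vicol et~al.(2021)]{vicol2021}
P.~Vicol, L.~Metz, and J.~Sohl-Dickstein. Unbiased gradient estimation in
unrolled computation graphs with persistent evolution strategies. In
\emph{ICML}, 2021. Our references are to the version arXiv:2112.13835.

\bibitem[Williams(1992)]{williams1992}
R.~J. Williams. Simple statistical gradient-following algorithms for
connectionist reinforcement learning. \emph{Machine Learning}, 8:229--256,
1992.

\end{thebibliography}

\appendix
\section*{Supplementary Material}

The original theorem, Statement~\ref{st:quad}(a), was proved in full in the
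main text. The remaining proofs are collected here:
\begin{itemize}
\item Section~\ref{app:seq} treats the sequential estimator.
\item Section~\ref{app:smooth} treats smoothed losses.
\item Section~\ref{app:var} computes the variance.
\end{itemize}

\section{Proof for the Sequential Estimator}\label{app:seq}

\begin{proof}[Proof of Statement~\ref{st:quad}(b)]
The difference
\[
R(\eps)=\ganti-\gseq=\frac1{\sigma^2}\sum_{t<\tau}\eps_\tau D_t(\eps)
\]
is integrable, since $\ganti$ is a polynomial in $\eps$. For $t<\tau$, $D_t$
does not depend on $\eps_\tau$, so the summand $\eps_\tau D_t(\eps)$ changes
sign when $\eps_\tau$ does. The $2^T$ vectors $R(\pm\eps_1,\dots,\pm\eps_T)$
therefore sum to zero. They all have the same law, so $\E[R]=0$, and part (a)
gives the claim.
\end{proof}

\section{Proof for Smoothed Losses}\label{app:smooth}

\begin{proof}[Proof of Statement~\ref{st:smooth}]
Fix $t$ and put $F=L_t(\Theta+\eps)$. Expanding the squares in the joint
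density $p$ of $\eps_1,\dots,\eps_t$ gives
\[
p(\eps_1-h,\dots,\eps_t-h)
=p(\eps_1,\dots,\eps_t)\,e^{w_t-t\|h\|^2/(2\sigma^2)}.
\]
A translation of the integration variable now proves Equation~\ref{eq:shift}
for $h$ near $0$. The same identity for $|L_t|$ shows that
$\E[e^{w_t}|F|]<\infty$ on some cube $\|h\|_\infty\le c$.

The largest value of $w_t$ over the $2^P$ corners of this cube is
$W=c\|\xi_t\|_1/\sigma^2$. Hence $\E[e^W|F|]<\infty$, and in particular
$\xi_tF$ is integrable. For $\lambda=\|h\|_\infty/c\le1$ we have
$|w_t|\le\lambda W$, so the exponential series gives
$|e^{w_t}-1-w_t|\le\lambda^2e^W$. Equation~\ref{eq:shift} becomes
\[
\tilde L_t(\theta+h)
=\tilde L_t(\theta)+h^\top\E[\xi_tF]/\sigma^2+O(\|h\|^2).
\]
Summing over $t$ shows that $\tilde L$ is differentiable at $\theta$ with
gradient $\E[\gpes]$. Finally, $\gseq$ is the average of $\gpes$ evaluated at
$\eps$ and at $-\eps$, so it has the same mean.
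\end{proof}

\section{Derivation of the Variance}\label{app:var}

\begin{proof}[Proof of Statement~\ref{st:var}]
For centered, jointly Gaussian scalars $a,b,c,d$, the formula of
\citet{isserlis1918} states that
\[
\Cov(ab,cd)=\E[ac]\,\E[bd]+\E[ad]\,\E[bc].
\]
Here $D_t(\eps)=\sum_{\tau\le t}m_{\tau t}^\top\eps_\tau$. Fix a coordinate
$j$, and take $a=(\xi_s)_j$, $b=D_s(\eps)$, $c=(\xi_t)_j$ and $d=D_t(\eps)$.
With $r=\min(s,t)$,
\begin{align*}
\E[ac]&=\sigma^2r, &
\E[bd]&=\sigma^2\sum_{\tau\le r}m_{\tau s}^\top m_{\tau t},\\
\E[ad]&=\sigma^2\sum_{\tau\le r}(m_{\tau t})_j, &
\E[bc]&=\sigma^2\sum_{\tau\le r}(m_{\tau s})_j .
\end{align*}
Summing $\Cov(ab,cd)/\sigma^4$ over $j$, $s$ and $t$ gives the formula.
\end{proof}

\end{document}
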